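\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{fullversion}{Theorem 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\mathtt{hd}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\tilde{\mathcal{O}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Halve}{\mathsf{Halve}}
\newcommand{\Shrink}{\mathsf{Shrink}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Streaming $k$-median clustering in the Hamming space\\ by pairwise weight transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

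\begin{document}
\maketitle

\begin{abstract}
In continuous $k$-median clustering under the Hamming distance, we are given $n$ strings of length $\ell$ and look for $k$ center strings that minimize the total distance from the inputs to their nearest centers. El Ghazi, Ellert, Huang, and Starikovskaya showed how to keep a $(1+\eps)$-approximate solution throughout a stream, in $\tOh_\eps(\ell k+k^2)$ space and $\tOh_\eps(\ell\cdot 2^{\poly(\eps^{-1},k)})$ time per string. Their proof goes through two metric embeddings and two Euclidean coreset constructions. We give a short proof whose only external ingredient is the Azuma--Hoeffding inequality. It rests on one operation: pick the two stored strings between which weight is cheapest to move, and let a fair coin decide the direction of the move. The proof works directly over any polynomial-size alphabet, and it removes the $k^2$ term from the space bound.

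\medskip\noindent
\textbf{Keywords:} $k$-Median Clustering $\cdot$ Hamming Distance $\cdot$ Data Streams $\cdot$ Weak Coresets $\cdot$ Martingales
\end{abstract}

\section{Introduction}

To cluster a collection of strings is to describe it by a few typical ones. The \emph{continuous $k$-median} objective makes this precise: for a collection $X$ of $n$ points in a metric space $(\X,d)$, we seek at most $k$ centers $C\subseteq\X$ for which $\sum_{x\in X}d(x,C)$ is smallest. The centers need not belong to $X$. In this paper, $\X=\Sigma^\ell$ and $d$ is the Hamming distance.

For binary strings, Ostrovsky and Rabani~\cite{OR} obtained an approximation scheme that runs in polynomial time for fixed $k$ and $\eps$. Fomin et al.~\cite{FGLPS} and Ban et al.~\cite{BBBKLW}, in their work on binary low-rank approximation, moved $k$ and $\eps$ out of the exponent of $n$. Bhattacharya et al.~\cite{BGJK} then gave a three-pass streaming scheme for a constrained version of the binary problem, with space exponential in $k$.

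El Ghazi, Ellert, Huang, and Starikovskaya~\cite{EEHS} recently gave a one-pass scheme for polynomial-size alphabets, which uses space polynomial in $k$ and reports a solution after every arrival. They first map the strings to a Euclidean space, by Karloff's alphabet reduction~\cite{Karloff} and a terminal embedding~\cite{NN}. There they run the streaming coreset algorithm of Braverman et al.~\cite{BFLR}. They compress its output with the construction of Huang and Vishnoi~\cite{HV}, which they extend to weighted inputs, and which in turn needs a constant-factor approximation algorithm~\cite{MP}. We show that their main theorem can be proved without any of these tools.

\paragraph*{Related Work.}
Several parts of our plan are known. That a few sampled points determine a good center is the basis of~\cite{KSS,ABS}; for strings, see Li, Ma, and Wang~\cite{LMW} and also~\cite{FGLPS,BBBKLW}. Preserving the cost of only such centers is the \emph{weak coreset} approach of Feldman, Monemizadeh, and Sohler~\cite{FMS} for Euclidean $k$-means. We process the stream by merge-and-reduce~\cite{BS,HM}. We remove the dependence on $n$ by iterative size reduction, in the spirit of Braverman et al.~\cite{BJKW} (see also~\cite{CKP}). Finally, using one large summary to choose among the solutions of many small ones is the two-level amplification of~\cite{EEHS}.

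Our basic operation has relatives as well. Two nearby units compete for probability mass in the local pivotal method of survey sampling~\cite{GLS}. Phillips~\cite{Phillips} halves a point set by keeping a random point from each pair of a minimum-cost matching. Fair bets limited by the poorer player's wealth are known as the yard-sale model~\cite{Hayes}. For clustering, Prabhu, Schwiegelshohn, and Shyam~\cite{PSS} sample weighted pairs from the clusters of a precomputed constant-factor solution. Our contribution is a rule for choosing the pair that needs no such solution, together with its relative-error analysis for $k$-median.

\subsection{Results \& Overview}

We prove the main result of~\cite[Theorem~2]{EEHS}, with space $\tOh_\eps(\ell k)$ in place of $\tOh_\eps(\ell k+k^2)$.\footnote{As in~\cite{EEHS}, $\tOh_\eps$ suppresses factors $\eps^{-\Oh(1)}\polylog n$, and high probability means probability at least $1-n^{-c}$ for any desired constant $c$.}

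\begin{theorem}[Simplified]\label{thm:main}
On a stream of $n$ strings from $\Sigma^\ell$, one can report a $(1+\eps)$-approximate Hamming $k$-median solution after each arrival, using $\tOh_\eps(\ell k)$ space and $\tOh_\eps(\ell\cdot2^{\poly(\eps^{-1},k)})$ time per arrival. With high probability, all $n$ reports are correct.
\end{theorem}

The core of the proof is a procedure that halves a weighted set. Among all pairs of points $x,y$ with weights $w(x)\le w(y)$, it selects one minimizing $w(x)\,d(x,y)$. It then moves $w(x)$ units of weight from one to the other, in a direction given by a fair coin. With probability $1/2$ this deletes $x$, so $\Oh(m)$ moves lead from $2m$ points to $m$.

Now fix any $k\le m/2$ centers. By the pigeonhole principle, two points that contribute little to the cost share a center. Weight is cheap to move between these two, and it is at least as cheap to move within the selected pair. Each move therefore changes the cost by an $\Oh(1/m)$ fraction, with a random sign, and all moves together change it by an $\Oh(1/\sqrt m)$ fraction. Larger errors are exponentially unlikely, which allows a union bound over many solutions.

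Section~\ref{sec:stream} shows that only $n^{\Oh(k/\eps^2)}$ solutions matter, and uses halving to preserve their costs with $\tOh_\eps(k)$ stored strings. Section~\ref{sec:fpt} keeps halving until exhaustive search is affordable. Section~\ref{sec:halve} analyzes the halving procedure. The paper~\cite{EEHS} also has an auxiliary theorem on strong coresets, which preserve the cost of \emph{every} solution. We neither use nor reprove it.

\section{Preliminaries}

The Hamming distance $\hd(x,y)$ counts the positions at which $x,y\in\Sigma^\ell$ differ. For $u,v\ge0$, we write $u\approx_\eta v$ if $e^{-\eta}v\le u\le e^{\eta}v$. This relation is symmetric and is preserved by sums. Moreover, $u\approx_\eta v$ and $v\approx_{\eta'}v'$ imply $u\approx_{\eta+\eta'}v'$.

\paragraph*{Weighted Sets.}
A \emph{weighted set} $P$ in a metric space $(\X,d)$ is a finite set of points with positive \emph{integer} weights $w_P(x)$. Its size $|P|$ is the number of distinct points. We write $Q\subseteq P$ if every point of $Q$ is a point of $P$, regardless of weights. The sum $P+Q$ is the union, where the weights of common points are added.

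\paragraph*{Clustering.}
A \emph{solution} is a nonempty set $C\subseteq\X$ of at most $k$ centers. Its cost on $P$ is $\nu(P,C):=\sum_{x\in P}w_P(x)\,d(x,C)$, where $d(x,C):=\min_{z\in C}d(x,z)$. Note that $\nu(P+Q,C)=\nu(P,C)+\nu(Q,C)$. In the Hamming space, $\OPT(P)$ denotes the least cost of a solution on $P$.

\begin{fact}[Azuma--Hoeffding~\cite{Azuma}]\label{fact:azuma}
Let $\sigma_1,\dots,\sigma_N$ be independent and uniform in $\{-1,+1\}$, and let $\tau,\lambda>0$. If each $\theta_i\in[-\tau,\tau]$ is a function of $\sigma_1,\dots,\sigma_{i-1}$, then
$\Pr[\sum_i\sigma_i\theta_i\ge\lambda]\le\exp(-\lambda^2/(2N\tau^2))$.
\end{fact}

All compression in our algorithm is done by the following procedure. We describe and analyze it in Section~\ref{sec:halve}, using only Fact~\ref{fact:azuma}.

\begin{theorem}\label{thm:halve}
Let $m\ge2k$ be an integer, and let $P$ be a nonempty weighted set of size at most $2m$ in a metric space. A randomized procedure $\Halve_m(P)$ always returns a weighted set $Q\subseteq P$ of size at most $m$ and of the same total weight. For every fixed solution $C$ and every $\eta\in(0,1]$,
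\[
\Pr\bigl[\nu(Q,C)\not\approx_\eta\nu(P,C)\bigr]\le3\exp(-\eta^2m/512).
\]
In $(\Sigma^\ell,\hd)$, the procedure takes $\Oh(m^3\ell)$ time and $\Oh(m\ell)$ space.
\end{theorem}

\paragraph*{Model of Computation.}
We work in the model of~\cite{EEHS}. The alphabet is $\Sigma=\{1,\dots,n^{\Oh(1)}\}$, the machine is a RAM with $\Theta(\log(n\ell))$-bit words, and space is the total number of words in use. The length $n$ is known, and we assume $n\ge2$ to avoid trivialities. The stream $x_1,\dots,x_n$ does not depend on the algorithm's coins. We write $X_t$ for the set of the first $t$ strings, weighted by multiplicity.

Throughout, $k\le n$ and $\eps\in(n^{-\Oh(1)},1/2)$, and $c\ge1$ is an arbitrary integer constant. Our weights never exceed $n$ and our costs never exceed $n\ell$, so each fits in $\Oh(1)$ words. Every call to $\Halve$ uses fresh coins.

\section{Streaming Summary Computation via Halving}\label{sec:stream}

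In this section and the next, the metric space is $(\Sigma^\ell,\hd)$. We proceed in two steps. We first define a small family of candidates that contains a near-optimal solution (Step~1). We then maintain a summary of the stream on which every candidate has nearly the right cost (Step~2).

\paragraph*{Step 1: Few Candidates Suffice.}
Set $r:=\lceil64/\eps^2\rceil$.

\begin{definition}[Candidates]
The \emph{plurality} of a sequence of $r$ strings is the string that has, at each position, their most frequent letter there, with ties going to the smallest letter. For a nonempty weighted set $P$, let $\F(P)$ consist of all solutions $\{z_1,\dots,z_k\}$ in which each $z_i$ is the plurality of $r$ strings of $P$. Repetitions are allowed, both among the strings and among the $z_i$.
\end{definition}

The definition ignores weights, and so
\begin{equation}\label{eq:family}
|\F(P)|\le|P|^{kr},\qquad\text{and}\qquad \F(Q)\subseteq\F(P)\ \text{ whenever }Q\subseteq P.
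\end{equation}
The next lemma is a version of the sampling arguments of~\cite{LMW,FGLPS,BBBKLW}. We give a second-moment proof, in which the alphabet size plays no role.

\begin{lemma}\label{lem:plurality}
Every nonempty weighted set $P$ has a candidate $C\in\F(P)$ with $\nu(P,C)\le(1+\eps)\,\OPT(P)$.
\end{lemma}
\begin{proof}
We can treat each nonempty cluster of an optimal solution separately, so assume $k=1$. Let $W$ be the total weight of $P$. Draw $r$ strings from $P$ independently, with probabilities proportional to the weights. It suffices to show that, at each position, the expected cost of their plurality is at most $1+\eps$ times the cost of the best letter.

Fix a position. Let $p_\gamma$ be the probability that a drawn string has the letter $\gamma$ there, and let $\hat p_\gamma$ be the fraction of the $r$ strings that do. Let $\alpha$ maximize $p_\alpha$, and let $\beta$ be the letter of the plurality. Put $q:=1-p_\alpha$ and $\Delta:=p_\alpha-p_\beta\ge0$. The best letter costs $Wq$ and $\beta$ costs $W(q+\Delta)$, so our goal is $\E[\Delta]\le\eps q$. We claim that
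\begin{equation}\label{eq:delta}
\Delta^2\le2\sum_{\gamma\in\Sigma}(\hat p_\gamma-p_\gamma)^2
\qquad\text{and}\qquad
\Delta\le\Delta^2+2q\Delta .
\end{equation}
Both bounds are trivial if $\beta=\alpha$. Otherwise, $\hat p_\beta\ge\hat p_\alpha$ gives $\Delta\le(p_\alpha-\hat p_\alpha)+(\hat p_\beta-p_\beta)$, which implies the first. Also, $p_\beta\le q$ gives $1\le\Delta+2q$, which implies the second.

By the first bound in~\eqref{eq:delta}, $\E[\Delta^2]\le\frac2r\sum_\gamma p_\gamma(1-p_\gamma)\le4q/r$. Indeed, the term $\gamma=\alpha$ of the sum is at most $q$, and the other terms add up to at most $q$. In particular, $\E[\Delta]\le\sqrt{\E[\Delta^2]}\le2/\sqrt r$. The second bound now yields
\[
\E[\Delta]\le\frac{4q}{r}+2q\cdot\frac{2}{\sqrt r}\le\frac{8q}{\sqrt r}\le\eps q.\qedhere
\]
\end{proof}

\paragraph*{Step 2: Merge-and-Reduce.}
Set
\[
L:=\lceil\log_2n\rceil,\qquad
m:=\lceil512\,\eps^{-2}L^3(kr+c+3)\rceil,\qquad
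s:=(L+1)m=\Oh(\eps^{-4}k\log^4n).
\]
We keep weighted sets $B_0,\dots,B_L$ of size at most $m$, initially empty, and update them like the digits of a binary counter. When $x_t$ arrives, we do the following.
\begin{enumerate}
\item Let $P$ consist of $x_t$ with weight $1$, and let $i:=0$.
\item While $B_i$ is nonempty, set $P:=\Halve_m(P+B_i)$, empty $B_i$, and increment $i$.
\item Set $B_i:=P$. The current \emph{summary} is $S_t:=B_0+\dots+B_L$.
\end{enumerate}
A nonempty $B_i$ originates from a block of $2^i$ consecutive arrivals, and these blocks partition the first $t$ arrivals. Hence $i$ never exceeds $L$, and we always have $S_t\subseteq X_t$ and $1\le|S_t|\le s$.

\begin{lemma}\label{lem:stream}
With probability at least $1-\frac12n^{-c}$, we have $\nu(S_t,C)\approx_\eps\nu(X_t,C)$ for all $t\le n$ and all $C\in\F(X_n)$.
\end{lemma}
\begin{proof}
The family $\F(X_n)$ is unknown to the algorithm, but it is independent of the coins and has at most $n^{kr}$ members. Each call to $\Halve_m$ joins two blocks, so there are fewer than $n$ calls in total. Apply Theorem~\ref{thm:halve} with $\eta=\eps/L$ to each call, conditioned on its input, and to each $C\in\F(X_n)$. The probability that any of these applications fails is at most
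\[
n\cdot n^{kr}\cdot3e^{-L(kr+c+3)}\le3e^{-2L}\,n^{-c}\le\tfrac12n^{-c}.
\]
Suppose that none fails. By induction on $i$, a set $B_i$ originating from a block $Y$ satisfies $\nu(B_i,C)\approx_{i\eps/L}\nu(Y,C)$ for all $C\in\F(X_n)$. As $i\le L$, summing over the blocks proves the lemma.
\end{proof}

\section{From the Summary to an FPT Algorithm for \texorpdfstring{$k$}{k}-Median Clustering}\label{sec:fpt}

Trying all of $\F(S_t)$ would put $kr$ into the exponent of $\log n$. We therefore first reduce the summary to a size that is independent of $n$. Set $b:=3\lceil\log_2(2^{13}kr)\rceil$, so that $2^b=\Oh((kr)^3)$.

The procedure $\Shrink(S)$ starts with a copy $T$ of $S$. While $|T|>2^b$, it finds the integer $j$ with $2^j<|T|\le2^{j+1}$ and sets $T:=\Halve_{2^j}(T)$. It then returns $T$. Note that each $j\ge b$ is used at most once, and that $2^j\ge2k$.

\begin{lemma}\label{lem:shrink}
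Let $S$ be a nonempty weighted set and $T=\Shrink(S)$. With probability at least $1/2$, some $C\in\F(T)$ satisfies $\nu(S,C)\le e^{3\eps}\,\OPT(S)$.
\end{lemma}
\begin{proof}
Fix an optimal solution $C^\star$ for $S$, and let $\eta_j:=2^{-j/4}$. Say that a call $Q=\Halve_{2^j}(P)$ is \emph{bad} if $\nu(Q,C)\not\approx_{\eta_j}\nu(P,C)$ for some $C\in\F(P)\cup\{C^\star\}$. For $j\ge b$, we have $2^{j/3}\ge2^{13}kr$ and $2^{j/6}\ge j/4$, and hence $\eta_j^2\,2^j/512=2^{j/2}/512\ge4jkr$. Condition on the call being made and on its input $P$. By~\eqref{eq:family} and Theorem~\ref{thm:halve}, it is bad with probability at most
\[
3\bigl(2^{(j+1)kr}+1\bigr)e^{-4jkr}\le2^{2jkr}e^{-4jkr}\le2^{-j}.
\]
Since $\sum_{j\ge b}2^{-j}\le1/2$, with probability at least $1/2$ no call is bad. Assume that this is the case.

The final set $T$ is contained in the input $P$ of every call, so $\F(T)\subseteq\F(P)$ for each of them. The errors of all calls add up to at most $\sum_{j\ge b}\eta_j\le7\cdot2^{-b/4}\le7/\sqrt r\le\eps$. Thus $\nu(T,C)\approx_\eps\nu(S,C)$ for all $C\in\F(T)\cup\{C^\star\}$. For the candidate $C\in\F(T)$ that Lemma~\ref{lem:plurality} provides for $T$, we obtain
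\[
\nu(S,C)\le e^{\eps}\nu(T,C)\le e^{2\eps}\nu(T,C^\star)\le e^{3\eps}\nu(S,C^\star).\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{fullversion}[Full version]
Let $\ell,k,n$ be positive integers with $k\le n$, let $\eps\in(n^{-\Oh(1)},1/2)$, and let $c\ge1$ be a constant. There is a one-pass algorithm that reads $n$ strings from $\Sigma^\ell$ and reports a solution $C_t$ after the $t$-th one. It uses $\Oh(\eps^{-4}\ell k\log^4n)$ space and $\ell\cdot2^{\Oh(k\eps^{-2}\log(k/\eps))}\cdot\polylog n$ worst-case time per arrival. With probability at least $1-n^{-c}$, we have $\nu(X_t,C_t)\le(1+\eps)\,\OPT(X_t)$ for all $t\le n$ simultaneously.
\end{fullversion}
\begin{proof}
We maintain $S_t$ as in Section~\ref{sec:stream}. After each arrival, we perform $(c+2)L$ independent runs of $\Shrink(S_t)$, one after another. For the output $T$ of each run, we enumerate $\F(T)$ and evaluate every candidate on $S_t$. We report the candidate $C_t$ that has the least cost on $S_t$ over all runs.

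\smallskip
\textsf{\bfseries Time.}
Updating the summary takes $\Oh(Ls^3\ell)$ time. Each run of $\Shrink$ takes $\Oh(s^3\ell)$ time, since the sizes decrease geometrically. To enumerate $\F(T)$, we go through at most $2^{bkr}=2^{\Oh(k\eps^{-2}\log(k/\eps))}$ sequences of $kr$ strings of $T$. For each sequence, we compute the $k$ pluralities in $\Oh(k\ell r^2)$ time and their cost in $\Oh(k\ell s)$ time. There are $\Oh(\log n)$ runs and $s=\Oh(\eps^{-4}k\log^4n)$. This gives the stated bound, with an absolute constant as the exponent of $\log n$.

\smallskip
\textsf{\bfseries Space.}
We store the sets $B_i$, the summary, the working set of one run, the $kr\le s$ indices of the current sequence, the current candidate, and the best candidate so far. Together they occupy $\Oh(s\ell)$ words.

\smallskip
\textsf{\bfseries Correctness.}
Given $S_t$, the probability that the event of Lemma~\ref{lem:shrink} fails in all runs at time $t$ is at most $2^{-(c+2)L}\le\frac12n^{-c-1}$. Hence, with probability at least $1-n^{-c}$, the conclusion of Lemma~\ref{lem:stream} holds and $\nu(S_t,C_t)\le e^{3\eps}\,\OPT(S_t)$ for all $t$. Fix $t$, and let $D\in\F(X_t)$ be the candidate that Lemma~\ref{lem:plurality} provides for $X_t$. By~\eqref{eq:family}, both $C_t$ and $D$ belong to $\F(X_n)$, so Lemma~\ref{lem:stream} applies to both. Therefore
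\[
\nu(X_t,C_t)\le e^{\eps}\nu(S_t,C_t)\le e^{4\eps}\nu(S_t,D)\le e^{5\eps}\nu(X_t,D)\le e^{6\eps}\,\OPT(X_t).
\]
Using $\eps/12$ in place of $\eps$ turns the ratio into $e^{\eps/2}\le1+\eps$ and changes only the hidden constants.
\end{proof}

\section{Proof of Theorem~\ref{thm:halve}}\label{sec:halve}

The procedure $\Halve_m(P)$ modifies a copy $R$ of $P$, whose current weights we denote by $w$. It draws independent uniform signs $\sigma_1,\dots,\sigma_{4m}\in\{-1,+1\}$ and runs $4m$ rounds. Round $i$ is idle if $|R|\le m$. Otherwise, it consists of two steps.
\begin{enumerate}
\item Among the pairs of distinct points $x,y\in R$ with $w(x)\le w(y)$, select one that minimizes $w(x)\,d(x,y)$, breaking ties by a fixed rule. Let $a:=w(x)$.
\item Add $\sigma_ia$ to $w(x)$ and subtract $\sigma_ia$ from $w(y)$. Delete any point whose weight is now zero.
\end{enumerate}
If $|R|\le m$ after the last round, the procedure returns $Q:=R$. Otherwise it \emph{gives up} and returns one point of $P$ carrying all the weight.

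The weights remain nonnegative integers, their sum does not change, and no new point appears. In the Hamming space, a round scans $\Oh(m^2)$ pairs and computes each distance from scratch in $\Oh(\ell)$ time. This proves all claims of the theorem except the probability bound. For that bound, fix a solution $C$.

\begin{lemma}\label{lem:pair}
In every non-idle round, the selected pair satisfies $w(x)\,d(x,y)\le\frac4m\,\nu(R,C)$, where $R$ and $w$ are taken at the start of the round.
\end{lemma}
\begin{proof}
Call $u\in R$ \emph{cheap} if $w(u)\,d(u,C)\le\frac2m\,\nu(R,C)$. At most $m/2$ points are not cheap. Since $|R|>m$, more than $m/2\ge k$ points are cheap, so two distinct cheap points $u,v$ have a common nearest center $z\in C$. Name them so that $w(u)\le w(v)$. By the choice of $x,y$ and the triangle inequality,
\[
w(x)\,d(x,y)\le w(u)\,d(u,v)\le w(u)\,d(u,z)+w(v)\,d(v,z)\le\tfrac4m\,\nu(R,C).\qedhere
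\]
\end{proof}

We may assume $\eta^2m\ge512$, as otherwise the claimed bound exceeds $1$. In particular, $4/m\le1/2$ and $64/m\le\eta/2$.

Let $V_i$ be the value of $\nu(R,C)$ after round $i$, so that $V_0=\nu(P,C)$. A non-idle round $i$ changes this value by $\sigma_i\,a\,(d(x,C)-d(y,C))$. Since $|d(x,C)-d(y,C)|\le d(x,y)$, Lemma~\ref{lem:pair} lets us write
\[
V_i=V_{i-1}(1+\sigma_i\theta_i),\qquad|\theta_i|\le4/m,
\]
where $\theta_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. (We take $\theta_i=0$ if the round is idle or $V_{i-1}=0$.) By Fact~\ref{fact:azuma}, applied to the $\theta_i$ and to their negatives,
\[
\Pr\Bigl[\,\Bigl|\sum_{i=1}^{4m}\sigma_i\theta_i\Bigr|\ge\frac\eta2\Bigr]
\le2\exp\Bigl(-\frac{\eta^2/4}{2\cdot4m\cdot(4/m)^2}\Bigr)=2\exp(-\eta^2m/512).
\]
We have $|\ln(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$. Outside the event above, it follows that
\[
\Bigl|\sum_{i=1}^{4m}\ln(1+\sigma_i\theta_i)\Bigr|\le\frac\eta2+4m\cdot\Bigl(\frac4m\Bigr)^2=\frac\eta2+\frac{64}m\le\eta,
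\]
and hence $V_{4m}\approx_\eta V_0$.

It remains to bound the probability of giving up. If the procedure gives up, then no round was idle and fewer than $m$ points were deleted. Every non-idle round with $\sigma_i=-1$ deletes a point, so fewer than $m$ of the $4m$ signs are negative, and $\sum_i\sigma_i>2m$. By Fact~\ref{fact:azuma}, this has probability at most $e^{-m/2}\le\exp(-\eta^2m/512)$. If the procedure does not give up, then $\nu(Q,C)=V_{4m}$. Adding the two failure probabilities proves Theorem~\ref{thm:halve}.\qed

\end{document}
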